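\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\e}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Fixed-gain Optimal Consensus for Minimum-phase Linear Agents with Uncertain Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: Robust optimal output consensus by fixed-gain output feedback is known to be achievable for minimum-phase linear agents whose relative degree does not depend on the uncertain parameter. We determine by how much the relative degree may vary. The agents are single-input single-output and minimum-phase, have positive high-frequency gain, and depend continuously on a parameter in a compact set. The costs are smooth and strongly convex, and the digraph is strongly connected and weight-balanced. If the relative degree varies by at most three, a distributed integral controller always solves the problem. This bound is sharp: for an explicit family in which it varies by four, every finite-dimensional linear time-invariant controller, even a centralized one, lets the outputs diverge for some parameter. When the variation comes from fast zeros that share one time scale, we give, for variations of any size, a phase condition that is necessary and sufficient for solvability under all compact uncertainties in the remaining dynamics.

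\section{Introduction}

In optimal consensus, each agent of a network owns a convex cost, and the agents must agree on the minimizer of the total cost. Algorithms for single integrators are well developed, including on directed graphs \cite{kia}. For high-order agents, the embedded design of \cite{tdh} runs such an algorithm as a signal generator and lets each agent track the generated signal. This design has been carried over to several classes of uncertain agents \cite{tw,zlj}.

Tang and Zhu \cite{tz} treated minimum-phase linear agents whose matrices depend on a parameter $w$ in an arbitrarily large compact set. They showed that one fixed-gain output feedback controller, built from an integrator and a dirty derivative observer, achieves optimal consensus for all $w$. They assume that the relative degree is the same for all $w$. This assumption fails as soon as the uncertainty set includes the value zero for a leading numerator coefficient. For example, a position measurement may or may not contain a velocity component. Near such a parameter some zeros escape to infinity, and the high-frequency gain has no positive lower bound. It is thus natural to ask \emph{how much uncertainty in the relative degree a fixed-gain controller can tolerate}.

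To our knowledge, the answer is unknown even for a single plant. Classical results on infinite minimum-phase families keep the relative degree fixed \cite{kwak}. \emph{Finitely many} minimum-phase plants with high-frequency gains of one sign have a common stabilizer whatever their relative degrees \cite{bw}; see \cite{gundes} for multivariable designs. An unknown relative degree can also be handled by adaptive \cite{hb} or periodic \cite{miller} controllers. The compensator underlying \cite{hb} stabilizes each plant once its gain exceeds a threshold, but this threshold depends on the plant. In \cite{rkl}, robust stabilization under sets of perturbations, including uncertain minimum-phase zeros, is recast as a non-classical interpolation problem. Compact sets of discrete-time systems with no common linear stabilizer appear in \cite{shv}, in a state feedback setting. The results for finite families suggest that any bounded variation of the relative degree is tolerable. We show that this is false.

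Call the difference between the largest and the smallest relative degree the \emph{spread}. We keep the other assumptions of \cite{tz}: single-input single-output minimum-phase agents with positive high-frequency gain and compact uncertainty, smooth strongly convex costs, and a strongly connected weight-balanced digraph. Our contributions are the following.
\begin{itemize}
\item First, we solve the problem whenever the spread is at most three. We also solve it for spread four if zeros can escape to infinity only with real parts tending to $-\infty$ (Theorem \ref{thm:pos}). The controller has no more states than that of \cite{tz} for the largest relative degree.
\item Second, we give a two-parameter family of spread four for which, with quadratic costs, every finite-dimensional linear time-invariant controller fails. This holds for any number of agents and any communication pattern (Theorem \ref{thm:neg}). Hence three is the largest spread that is always tolerable.
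\item Third, for any spread caused by fast zeros on a common time scale, with profile in a compact path-connected set, we characterize when all compact uncertainties in the remaining dynamics are tolerable (Theorem \ref{thm:exact}). For a factor $c(1+\tau s)^r$ with $r\ge5$, $0\le\tau\le1$ and $1\le c\le\bar c$, the exact condition is $\bar c<\sec^r(2\pi/r)$.
\end{itemize}

Sections \ref{sec:pre} and \ref{sec:form} contain preliminaries and the problem statement. The results are proved in Section \ref{sec:main}. Two examples follow in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\jj$ for the imaginary unit, $\Arg$ for the principal argument, and $\Cp$ for the closed right half-plane. A family of polynomials is continuous if the degrees are bounded and the coefficients are continuous.

\subsection{Graphs}

A digraph $\mathcal G$ on $N$ nodes has weights $a_{ik}\ge0$, where $a_{ik}>0$ means that node $i$ receives information from node $k$. Its Laplacian is defined by $(Lz)_i=\sum_k a_{ik}(z_i-z_k)$. The digraph is weight-balanced if the columns of $L$ sum to zero, and strongly connected if every node can be reached from every other node.

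\subsection{Phases of polynomials}

A real polynomial is \emph{Hurwitz} if it has no root in $\Cp$. It is \emph{positive Hurwitz} if, in addition, its leading coefficient is positive. Positive constants are included.

Let $h$ be a real polynomial with $h(0)>0$ and no imaginary roots. Its \emph{phase} $\varphi_h(\omega)$, $\omega\ge0$, is the continuous argument of $h(\jj\omega)$ with $\varphi_h(0)=0$. By Mikhailov's criterion, $h$ is Hurwitz if and only if $\varphi_h(\infty)=\frac\pi2\deg h$. In that case $\varphi_h(\omega)=\sum_\zeta\Arg(\jj\omega-\zeta)$, summed over the roots, and $0\le\varphi_h\le\frac\pi2\deg h$. If moreover some root has real part at most $-\sigma<0$, then
\begin{equation}\label{eq:deficit}
\varphi_h(\omega)\le\frac\pi2\deg h-\arctan\frac\sigma\omega,\qquad\omega>0 .
\end{equation}
Indeed, a factor $s+x$ has phase $\frac\pi2-\arctan\frac x\omega$, and the phase of a factor $(s+x)^2+y^2$ is largest when $y=0$.

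\section{Problem statement}\label{sec:form}

As in \cite{tz}, consider the agents
\begin{equation}\label{sys:agent}
\dot x_i=A(w)x_i+B(w)u_i,\qquad y_i=C(w)x_i,\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\R^n$, $u_i,y_i\in\R$, and the unknown constant $w$ lies in a known compact set $\W\subset\R^{n_w}$. Put
\[
d_w(s)=\det(sI-A(w)),\qquad b_w(s)=C(w)\adj(sI-A(w))B(w).
\]
The transfer function is $b_w/d_w$, and the relative degree is $m(w)=n-\deg b_w$. We denote the largest relative degree and the spread by
\[
m=\max_{w\in\W}m(w),\qquad r=m-\min_{w\in\W}m(w).
\]
An agent specified through $b_w$ and $d_w$ is understood to be in controllable canonical form.

Agent $i$ has a cost $f_i\colon\R\to\R$ and communicates over $\mathcal G$. The robust distributed optimal output consensus (DOOC) problem asks for a distributed output feedback controller, independent of $w$, with the following property. For all $w\in\W$ and all initial states, every $y_i(t)$ converges to the minimizer $y^*$ of $\sum_if_i$.

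We study \emph{fixed-gain} controllers, that is, finite-dimensional controllers built from constant matrices and evaluations of the gradients $\nabla f_i$. The controller of \cite{tz} is of this kind. For the costs $f_i(y)=y^2/2$ we have $y^*=0$, and such a controller takes the form
\begin{equation}\label{ctr:lin}
\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi+D_cy,
\end{equation}
where $u,y\in\R^N$ collect all inputs and outputs. Our negative results cover every controller \eqref{ctr:lin}, of any order, distributed or not.

\section{Main Results}\label{sec:main}

We make the following assumptions.

\begin{ass}\label{ass:cost}
Each $f_i$ is strongly convex and has a Lipschitz gradient.
\end{ass}
\begin{ass}\label{ass:graph}
The digraph $\mathcal G$ is weight-balanced and strongly connected.
\end{ass}
\begin{ass}\label{ass:mp}
The matrices $A,B,C$ are continuous on $\W$, and $b_w$ is positive Hurwitz for every $w\in\W$.
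\end{ass}

Assumption \ref{ass:mp} says that each model is minimum-phase with positive high-frequency gain. The setting of \cite{tz} is the case $r=0$.

\subsection{Optimal signal generation and tracking}

We use the generator
\begin{equation}\label{sys:gen}
\dot z_i=-\alpha\nabla f_i(z_i)-\beta(Lz)_i-(Lv)_i,\qquad \dot v_i=\alpha\beta(Lz)_i .
\end{equation}
Under Assumptions \ref{ass:cost} and \ref{ass:graph}, there are $\alpha,\beta>0$ such that every $z_i(t)$ converges exponentially to $y^*$ from any initial state; see \cite[Lemma 1]{tz} and \cite[Lemma 2]{tw}. We fix such gains and let
\begin{equation}\label{ctr:track}
u_i=-\frac{\kappa(s)}{\rho(s)}\,(y_i-z_i).
\end{equation}
Here $\kappa,\rho$ are real polynomials with $\deg\kappa\le\deg\rho$, and the filter is realized in canonical form with $\deg\rho$ states. The next lemma is the usual reduction behind the embedded design \cite{tdh,tz}.

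\begin{lem}\label{lem:red}
Suppose Assumptions \ref{ass:cost} and \ref{ass:graph} hold, $\rho(0)=0$, and $\rho d_w+\kappa b_w$ is Hurwitz for all $w\in\W$. Then \eqref{sys:gen}--\eqref{ctr:track} solves the robust DOOC problem, with exponential convergence.
\end{lem}
\begin{proof}
The loop formed by \eqref{sys:agent} and \eqref{ctr:track} has characteristic polynomial proportional to $\rho d_w+\kappa b_w$, so it is exponentially stable. Its transfer function from $z_i$ to $y_i$ is $\kappa b_w/(\rho d_w+\kappa b_w)$, which equals $1$ at $s=0$. Its input $z_i$ tends to $y^*$ exponentially, and therefore so does $y_i$.
\end{proof}

\subsection{Integral control for small spreads}

We build $\rho$ by adding small terms of increasing degree, in the spirit of the iterative designs for finite families \cite{bw}. The difficulty is that escaping zeros can lie near any frequency, so a small term need not be a small perturbation. The following lemma compares phases instead of magnitudes at high frequencies.

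A family of polynomials is called \emph{damped} if, for every $\sigma>0$, the roots of its members that lie in $\{\re s\ge-\sigma\}$ form a bounded set. For instance, a family is damped if all its roots lie in a sector $|\im s|\le-c\re s$ with $c>0$.

\begin{lem}\label{lem:key}
Let $h_w$ and $e_w$, $w\in\W$, be continuous families of real polynomials, with $h_w$ positive Hurwitz and $e_w$ monic of degree $k\ge1$. Suppose that either
\begin{itemize}
\item[(i)] $k\le\deg h_w\le k+3$ for all $w$, or
\item[(ii)] $k\le\deg h_w\le k+4$ for all $w$, and the family $h_w$ is damped.
\end{itemize}
Then there are $a,\e>0$ such that $\chi_w=h_w+\e s(s+a)e_w$ is positive Hurwitz for all $w\in\W$.
\end{lem}
\begin{proof}
By Rouch\'e's theorem and compactness, some disc $|s|\le R$, with $R>0$, contains all roots of $e_w$ and at least $k$ roots of $h_w$ for every $w$. Set $a=8kR$ and $q_w=s(s+a)e_w$. Call $w$ \emph{exceptional} if $\deg h_w=k+4$ and all roots of $h_w$ satisfy $\re s>-2a$. We omit the subscript $w$ when convenient.

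{\em Step 1}: we compare phases for $\omega\ge2a$. If $|\zeta|\le R$, then $|\Arg(1-\zeta/(\jj\omega))|\le\arcsin(R/\omega)\le2R/\omega$. Since $2kR=a/4$, the number $q(\jj\omega)$ has a continuous argument $\theta(\omega)$ with
\begin{equation}\label{eq:theta}
\Big|\theta(\omega)-\frac{(k+2)\pi}2+\arctan\frac a\omega\Big|\le\frac a{4\omega}.
\end{equation}
Each root of $h$ in the disc contributes at least $\frac\pi2-\frac{2R}\omega>0$ to $\varphi_h$. The remaining roots form a real Hurwitz factor, whose phase is nonnegative. Hence $\varphi_h\ge\frac{k\pi}2-\frac a{4\omega}$. Using $\frac\pi4x\le\arctan x\le x$ on $[0,1]$, we obtain
\[
\theta-\varphi_h\le\pi-\Big(\frac\pi4-\frac12\Big)\frac a\omega<\pi,\qquad
\varphi_h-\theta\le\varphi_h-\frac{(k+2)\pi}2+\frac{5a}{4\omega}.
\]
If $\deg h\le k+3$, the last expression is at most $\frac\pi2+\frac58<\pi$. If $\deg h=k+4$ and $w$ is not exceptional, then \eqref{eq:deficit} with $\sigma=2a$ bounds it by $\pi-(\frac\pi2-\frac54)\frac a\omega<\pi$. Thus
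\begin{equation}\label{eq:phase}
|\theta(\omega)-\varphi_h(\omega)|<\pi\quad\text{if $\omega\ge2a$ and $w$ is not exceptional.}
\end{equation}

{\em Step 2}: we compare magnitudes in the remaining cases. The ratio $|q_w(\jj\omega)/h_w(\jj\omega)|$ is bounded on compact subsets of $\W\times[0,\infty)$. Exceptional parameters occur only in case (ii), where the roots of all exceptional $h_w$ lie in one disc $|s|\le R'$. For such $w$ and $\omega\ge2R'$,
\[
|h_w(\jj\omega)|=h_w(0)\prod_\zeta\Big|1-\frac{\jj\omega}\zeta\Big|\ge\Big(\min_{w'\in\W}h_{w'}(0)\Big)\Big(\frac\omega{2R'}\Big)^{k+4},
\]
whereas $|q_w(\jj\omega)|=O(\omega^{k+2})$ uniformly in $w$. So we can fix $\e>0$ such that $\psi(\omega)=\e q(\jj\omega)/h(\jj\omega)$ satisfies
\begin{equation}\label{eq:gain}
|\psi(\omega)|<1\quad\text{if $\omega\le2a$ or $w$ is exceptional.}
\end{equation}

{\em Step 3}: we count roots. By \eqref{eq:phase} and \eqref{eq:gain}, $1+\psi$ never lies in $(-\infty,0]$. Also $\psi(0)=0$. Hence $\chi$ has no imaginary roots, $\chi(0)>0$, and $\varphi_\chi=\varphi_h+\Arg(1+\psi)$.

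If $\deg h>k+2$, then $\psi\to0$ as $\omega\to\infty$, and $\varphi_\chi(\infty)=\varphi_h(\infty)=\frac\pi2\deg\chi$.

Otherwise $\deg\chi=k+2$ and $w$ is not exceptional. For $\omega\ge2a$ we then have $\psi\notin(-\infty,0]$ and $\Arg\psi=\theta-\varphi_h$. On $\C\setminus(-\infty,0]$ the identity $\Arg(1+\psi)=\Arg\psi+\Arg(1+1/\psi)$ holds, so $\varphi_\chi=\theta+\Arg(1+1/\psi)$. Since $1/\psi$ has a nonnegative real limit, \eqref{eq:theta} gives $\varphi_\chi(\infty)=\frac{(k+2)\pi}2$.

In both cases Mikhailov's criterion shows that $\chi$ is positive Hurwitz.
\end{proof}

\begin{thm}\label{thm:pos}
Suppose Assumptions \ref{ass:cost}--\ref{ass:mp} hold. Suppose also that $r\le3$, or that $r=4$ and the family $b_w$ is damped. Then there are constants $a_l,\e_l>0$ such that \eqref{sys:gen}--\eqref{ctr:track} with
\begin{equation}\label{eq:kr}
\kappa(s)=(s+1)^m,\qquad\rho(s)=\sum_{l=1}^{\lceil m/2\rceil}\e_l\,s^{2l-1}(s+a_l)
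\end{equation}
solves the robust DOOC problem, with exponential convergence.
\end{thm}
\begin{proof}
We use the following recursion. Let $\rho$ be zero or of degree $\ell$, with $\rho(0)=0$. Suppose that $h_w=\rho d_w+\kappa b_w$ and $e_w=s^\ell d_w$ satisfy the hypotheses of Lemma \ref{lem:key} with $k=n+\ell$. With $a,\e$ from that lemma, make the replacement
\begin{equation}\label{eq:rec}
\rho\leftarrow\rho+\e s^{\ell+1}(s+a),\qquad\ell\leftarrow\ell+2 .
\end{equation}
The new $h_w$ is positive Hurwitz, and its degree is the larger of $k+2$ and the old degree. In terms of the new $\ell$, this degree lies between $n+\ell$ and $n+\ell+2$. So hypothesis (i) holds, and the step can be repeated indefinitely.

Start from $\rho=0$ and $\ell=0$. Then $h_w=(s+1)^mb_w$ has degree between $n$ and $n+r$, and this family is damped if $b_w$ is. After $\lceil m/2\rceil$ steps we have $\deg\rho\ge\deg\kappa$, and Lemma \ref{lem:red} applies.
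\end{proof}

\begin{rem}
The filter \eqref{eq:kr} has at most $m+1$ states, which is the number used by the integrator and the observer of \cite{tz}. Since the tracking loops are decoupled, the theorem also holds if each agent has its own parameter $w_i\in\W$.
\end{rem}

\subsection{An obstruction at spread four}

Suppose that, at every high frequency, two models have the same frequency response while their phases differ by a full turn. A path between these models then gives a closed curve around the origin, which the controller must eventually cross. The next lemma makes this precise. It rests on the familiar link between stabilization and avoidance \cite{bgmr}.

\begin{lem}\label{lem:obs}
Let Assumption \ref{ass:mp} hold, let $\sigma,\omega_0\ge0$, and let $w\colon[\omega_0,\infty)\times[0,1]\to\W$ be continuous. Put
\[
g_\omega(t)=\frac{d_{w(\omega,t)}(\sigma+\jj\omega)}{b_{w(\omega,t)}(\sigma+\jj\omega)},\qquad
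\mathcal S=\Big\{\frac{d_w(\sigma+\jj\omega_0)}{b_w(\sigma+\jj\omega_0)}:w\in\W\Big\}.
\]
Suppose that
\begin{itemize}
\item[(i)] $g_\omega(0)=g_\omega(1)$ for all $\omega\ge\omega_0$;
\item[(ii)] for large $\omega$, the loop $g_\omega$ has nonzero winding number about $0$;
\item[(iii)] the loop $g_{\omega_0}$ is contractible in $\mathcal S$.
\end{itemize}
Then, for every $N\ge1$ and every controller \eqref{ctr:lin}, there are $w\in\W$ and an initial state with $\limsup_{t\to\infty}e^{-\sigma t}\|y(t)\|>0$.
\end{lem}
\begin{proof}
Unobservable controller states do not affect $y$, so we may assume that $(C_c,A_c)$ is observable. Define the polynomial
\[
G(s,g)=\det\begin{bmatrix}sI-A_c&-B_c\\-C_c&gI_N-D_c\end{bmatrix}.
\]
Suppose that $G(s,d_w(s)/b_w(s))\ne0$ for all $w\in\W$ and all $s=\sigma+\jj\omega$ with $\omega\ge\omega_0$. By (i), the curve $t\mapsto G(\sigma+\jj\omega,g_\omega(t))$ is closed. Its winding number about $0$ does not depend on $\omega$, and it is zero by (iii).

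On the other hand, with $K(s)=D_c+C_c(sI-A_c)^{-1}B_c$,
\[
G(s,g)=\det(sI-A_c)\,g^N\det\big(I_N-K(s)/g\big).
\]
As $\omega\to\infty$, $K$ stays bounded. Also $|g_\omega(t)|\to\infty$ uniformly in $t$, because the agents are strictly proper and $\W$ is compact. The last determinant therefore tends to $1$ uniformly. So for large $\omega$ the winding number is $N$ times that of $g_\omega$, which contradicts (ii).

Hence $G(s,g)=0$ for some $w$, some $s$ with $\re s=\sigma$, and $g=d_w(s)/b_w(s)$. Take $(\xi_0,\eta)\ne0$ with
\[
s\xi_0=A_c\xi_0+B_c\eta,\qquad g\eta=C_c\xi_0+D_c\eta .
\]
Observability gives $\eta\ne0$. The linear system $(sI-A(w))x_0-B(w)u_0=0$, $C(w)x_0=1$ has determinant $b_w(s)\ne0$, so it has a solution $(x_0,u_0)$. Multiplying its first equation by $C(w)\adj(sI-A(w))$ gives $u_0=g$. Thus $x_i=\eta_ix_0e^{st}$, $\xi=\xi_0e^{st}$ is a complex closed-loop solution with $y=\eta e^{st}$. Its real or imaginary part has the stated property.
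\end{proof}

\begin{thm}\label{thm:neg}
Let $m\ge5$, $\W=[0,\frac12]\times[-3,5]$, and
\begin{equation}\label{eq:counter}
b_w(s)=\big(1+w_1(s+1)^2\big)^2,\qquad d_w(s)=(s+1)^{m-2}(s+w_2)^2 .
\end{equation}
This family satisfies Assumption \ref{ass:mp} and has spread four. For every $N\ge1$ and every controller \eqref{ctr:lin}, there are $w\in\W$ and an initial state with
\[
\limsup_{t\to\infty}e^{-t}\|y(t)\|>0 .
\]
In particular, no fixed-gain controller solves the robust DOOC problem for the costs $f_i(y)=y^2/2$.
\end{thm}
\begin{proof}
If $w_1=0$, there are no zeros and the relative degree is $m$. If $w_1>0$, the zeros are $-1\pm\jj/\sqrt{w_1}$ and the relative degree is $m-4$. This proves the first claim.

We apply Lemma \ref{lem:obs} with $\sigma=1$ and $\omega_0=0$. For $s=1+\jj\omega$, let $w(\omega,\cdot)$ run along the two segments
\[
(0,-3)\ \longrightarrow\ (0,5)\ \longrightarrow\ \big(2/|s+1|^2,\,5\big).
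\]
They lie in $\W$ because $|s+1|\ge2$. Since $\bar s=2-s$, we have $|s+1|^2=(s+1)(3-s)$, and so
\begin{equation}\label{eq:id}
1+\frac{2(s+1)^2}{|s+1|^2}=\frac{s+5}{3-s}.
\end{equation}
Hence $g_\omega(1)=(s+1)^{m-2}(s-3)^2=g_\omega(0)$, which is (i).

Let $\omega>0$ and $\vartheta=\Arg(s-3)-\Arg(s+5)\in(0,\pi)$. Along the first segment, $s+w_2$ stays in the upper half-plane, so the argument of $g_\omega$ changes by $-2\vartheta$. Along the second segment, $1+w_1(s+1)^2$ moves from $1$ through the upper half-plane to the point \eqref{eq:id}, whose argument is $\pi-\vartheta$. So the argument of $g_\omega$ changes by $-2(\pi-\vartheta)$. The winding number is $-1$, which gives (ii).

Finally, $\mathcal S$ is a real interval, being the image of $\W$ under a continuous real function. This gives (iii).
\end{proof}

\begin{rem}
If the strip $0<w_1<\delta$ is deleted from $\W$, for any $\delta>0$, the remaining family is damped and Theorem \ref{thm:pos} applies. So the obstruction cannot be seen on any finite set of models. It also affects nonlinear time-invariant $C^1$ controllers with an equilibrium at the origin. For some $w$ the closed-loop linearization has an eigenvalue with real part $1$, so this equilibrium is unstable. The theorem does not exclude time-varying controllers, or adaptive ones that converge without making this equilibrium stable.
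\end{rem}

\subsection{An exact condition for fast zeros on one time scale}

Larger spreads are tolerable for some families and not for others. We now settle this when the fast zeros are scaled by a single time constant, as in singular perturbation models.

Let $\V$ be a compact, path-connected set of positive Hurwitz polynomials, all of degree exactly $r\ge1$. A \emph{$\V$-family} is a family of agents with
\begin{equation}\label{eq:Vfam}
b_w(s)=b^0_p(s)\,\nu(\tau s),\qquad d_w(s)=d_p(s),\qquad w=(p,\nu,\tau)\in\W_0\times\V\times[0,1].
\end{equation}
Here $\W_0$ is compact, $d_p$ is monic of degree $n$, $b_p^0$ is monic and Hurwitz of degree $n-m$ with $m>r$, and both are continuous in $p$. Thus $\V$ describes the gain and the profile of the fast zeros, and $p$ describes the remaining dynamics. Assumption \ref{ass:mp} holds, and the spread is $r$. Define the Nichols set of $\V$ by
\[
\Lambda=\{\ln|\nu(\jj\omega)|+\jj\varphi_\nu(\omega):\nu\in\V,\ \omega\ge0\}\subset\C .
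\]

\begin{thm}\label{thm:exact}
For $\V$ as above, the following statements are equivalent.
\begin{itemize}
\item[(a)] No two points of $\Lambda$ differ by a nonzero integer multiple of $2\pi\jj$.
\item[(b)] For every $\V$-family, and all costs and digraphs satisfying Assumptions \ref{ass:cost} and \ref{ass:graph}, some controller \eqref{sys:gen}--\eqref{ctr:track} solves the robust DOOC problem.
\item[(c)] For every $\V$-family, there are $N\ge1$ and a controller \eqref{ctr:lin} such that $y(t)\to0$ for all $w$ and all initial states.
\end{itemize}
\end{thm}

The use of conformal maps for gain margins goes back to Tannenbaum \cite{tann}. Here the map is applied to the logarithm of the inverse controller, which allows its phase to make several turns. We also use Janiszewski's theorem \cite[Chapter 1]{pomm}: if two closed subsets of the Riemann sphere have connected intersection, and neither separates two given points, then their union does not separate these points.

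\begin{proof}
Statement (b) implies (c) on taking $f_i(y)=y^2/2$.

Next we show that (c) implies (a). If (a) fails, there are $\nu_0,\nu_1\in\V$ and $\varpi_0,\varpi_1\ge0$ with $\nu_0(\jj\varpi_0)=\nu_1(\jj\varpi_1)$ and $\varphi_{\nu_0}(\varpi_0)\ne\varphi_{\nu_1}(\varpi_1)$. Join these pairs by a path $(\nu_t,\varpi_t)$ in $\V\times[0,\infty)$, and let $\omega_0>\max_t\varpi_t$. The phase is jointly continuous in $(\nu,\omega)$, so the loop $\nu_t(\jj\varpi_t)$ has nonzero winding number. Consider the $\V$-family
\[
b^0_p=1,\qquad d_p=(s+1)^{r+1}+p_1s+p_2,\qquad|p_1|,|p_2|\le M .
\]
With $\sigma=0$ and $w(\omega,t)=(0,\nu_t,\varpi_t/\omega)$, we get $g_\omega(t)=(1+\jj\omega)^{r+1}/\nu_t(\jj\varpi_t)$. So (i) and (ii) of Lemma \ref{lem:obs} hold. The set $\mathcal S$ contains the rectangle $\{d_p(\jj\omega_0)/\nu_0(0)\}$, which contains the loop $g_{\omega_0}$ when $M$ is large. Then (iii) holds too, and (c) fails.

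It remains to show that (a) implies (b). This takes four steps.

{\em Step 1}: we draw a curve between the translates of $\Lambda$. By compactness of $\V$, $|\nu(\jj\omega)|$ is bounded away from zero. Moreover $|\nu(\jj\omega)|\to\infty$ and $\varphi_\nu(\omega)\to\frac{r\pi}2$ as $\omega\to\infty$, uniformly in $\nu$. Hence $\Lambda$ is closed, and for some $X>0$,
\begin{equation}\label{eq:Lambda}
\Lambda\subset\Big\{\re\zeta>-X,\ 0\le\im\zeta<\frac{r\pi}2\Big\},\qquad
\Lambda\cap\{\re\zeta\ge X\}\subset\Big\{\im\zeta>\frac{r\pi}2-1\Big\}.
\end{equation}
Define the closed sets
\[
\Lambda_+=\bigcup_{k\ge0}\big(\Lambda+(2k+1)\pi\jj\big),\qquad
\Lambda_-=\{\im\zeta\le0\}\cup\bigcup_{k\ge0}\big(\Lambda-(2k+1)\pi\jj\big).
\]
They are disjoint, by (a) and because $\Lambda_+\subset\{\im\zeta\ge\pi\}$.

Consider the rectangle with opposite corners $\zeta_-=-X+\jj\frac\pi2$ and $\zeta_+=X+\jj\frac{r\pi}2$, which is a segment if $r=1$. By \eqref{eq:Lambda}, its left and top sides avoid $\Lambda_-$, and its bottom and right sides avoid $\Lambda_+$. Janiszewski's theorem, applied to $\Lambda_\pm\cup\{\infty\}$, gives a polygonal path from $\zeta_-$ to $\zeta_+$ that avoids both sets. Add the horizontal rays to the left of $\zeta_-$ and to the right of $\zeta_+$, and erase loops. The result is a simple polygonal line $\Gamma$ in the open upper half-plane. By compactness of its finite part and by \eqref{eq:Lambda}, it has positive distance from $\Lambda_+\cup\Lambda_-$.

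Let $D$ be the domain between $\Gamma$ and its mirror image in the real axis. Far to the left, $D$ is the strip $|\im\zeta|<\frac\pi2$. Far to the right, it is the strip $|\im\zeta|<\frac{r\pi}2$. Letting $\omega$ increase joins each point of $\Lambda_+$, within $\Lambda_+$, to points far to the right and above the latter strip. Since $\Lambda_+$ does not meet $\partial D$, it follows that $D\cap\Lambda_+=\emptyset$.

{\em Step 2}: we construct an irrational inverse controller. Let $F$ be the conformal map of the open right half-plane onto $D$ with $F(1)=0$ and $F'(1)>0$. By symmetry, $F$ maps $(0,\infty)$ increasingly onto $\R$. For large $M'$, the map $\zeta\mapsto e^{\zeta/M'}$ takes $D$ conformally onto a Jordan domain of the sphere. So, by Carath\'eodory's theorem \cite[Chapter 2]{pomm}, $F$ extends continuously to $\Cp\setminus\{0\}$ and maps the positive imaginary axis onto $\Gamma$. The points $0$ and $\infty$ correspond to the left and right ends of $D$.

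Near $0$, the function $e^F$ is univalent, has positive real part, and is imaginary on the imaginary axis. The same holds for $e^{F/r}$ near $\infty$. By Schwarz reflection, $e^F$ has a simple zero at $0$, and $e^{F/r}$ has a simple pole at $\infty$. Therefore
\[
Q_0(s):=e^{F(s)}=s(s+1)^{r-1}U(s),
\]
where $U$ is holomorphic for $\re s>0$, continuous and nonzero on $\Cp\cup\{\infty\}$, and positive on $[0,\infty]$.

{\em Step 3}: we show that, for some $\delta\in(0,1]$,
\begin{equation}\label{eq:margin}
|\nu(\tau s)+Q_0(s)|\ge\delta|Q_0(s)|\qquad\text{for all }s\in\Cp,\ \nu\in\V,\ \tau\ge0 .
\end{equation}
For $\omega>0$ we have $\nu(\jj\tau\omega)/Q_0(\jj\omega)=e^{\zeta-F(\jj\omega)}$ with $\zeta\in\Lambda$ and $F(\jj\omega)\in\Gamma$. By Step 1, the exponent stays a fixed distance away from all odd multiples of $\pi\jj$. So the ratio stays a fixed distance away from $-1$. With conjugate symmetry, this gives \eqref{eq:margin} on the imaginary axis.

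Fix $\nu$ and put $\Phi_\tau(s)=(\nu(\tau s)+Q_0(s))/(s+1)^r$. This function is continuous on $\Cp\cup\{\infty\}$ and depends continuously on $\tau$ in the supremum norm. It is positive at $0$ and $\infty$ and has no imaginary zeros. By the argument principle, its number of zeros in $\Cp$ does not depend on $\tau$. At a zero of $\Phi_0$ we would have $F(s)=\ln\nu(0)\pm(2k+1)\pi\jj$ with $k\ge0$. These points lie in $\Lambda_+$ or its mirror image, hence outside $D$. So no $\Phi_\tau$ has a zero in $\Cp$. The maximum principle, applied to $Q_0(s)/(\nu(\tau s)+Q_0(s))$, now gives \eqref{eq:margin}.

{\em Step 4}: we pass to a rational controller for a given $\V$-family. By Fej\'er's theorem, $U$ is a uniform limit on $\Cp$ of real polynomials in $(1-s)/(1+s)$. So there is a real rational function $\tilde U=q(s)/(s+1)^J$ with $|\tilde U/U-1|\le\delta/4$ on $\Cp\cup\{\infty\}$. Since $\tilde U(\infty)>0$, the polynomial $q$ has degree $J$ and positive leading coefficient. Put
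\[
Q(s)=s(s+1)^{r-1}\tilde U(s),\qquad E_p(s)=\frac{d_p(s)}{(s+1)^mb^0_p(s)}.
\]
Uniformly in $p$, the function $E_p$ is bounded on $\Cp$ and tends to $1$ at infinity. Choose $S_0>0$ such that $|E_p(s)-1|\le\delta/4$ for $s\in\Cp$ with $|s|\ge S_0$. For these $s$ and every $\mu>0$,
\[
|E_p(s)Q(\mu s)-Q_0(\mu s)|\le\Big(\frac\delta2+\frac{\delta^2}{16}\Big)|Q_0(\mu s)|<|\nu(\tau s)+Q_0(\mu s)|.
\]
The last inequality follows from \eqref{eq:margin} at the point $\mu s$, with $\tau/\mu$ in place of $\tau$. For $s\in\Cp$ with $|s|\le S_0$ and $\tau\in[0,1]$, the value $|\nu(\tau s)|$ is bounded away from zero, while $E_p(s)Q(\mu s)\to0$ uniformly as $\mu\to0$. Hence, for a small fixed $\mu$, the function $\nu(\tau s)+E_p(s)Q(\mu s)$ has no zero in $\Cp$ for any $w$.

Now set
\[
\kappa=(s+1)^m(\mu s+1)^J,\qquad\rho=\mu s\,(\mu s+1)^{r-1}q(\mu s).
\]
Multiplying the zero-free function above by $\kappa b^0_p$ shows that $\rho d_w+\kappa b_w$ is positive Hurwitz. Its degree is $n+J+r$ for all $w$. So the recursion \eqref{eq:rec} can be started with $\ell=J+r$ and repeated until $\deg\rho\ge\deg\kappa$. Lemma \ref{lem:red} then gives (b).
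\end{proof}

For $r\le4$, the set $\Lambda$ lies in the strip $0\le\im\zeta<2\pi$, so (a) always holds. This agrees with Theorem \ref{thm:pos}. For $r\ge5$, even real zeros limit the admissible gain uncertainty.

\begin{cor}\label{cor:margin}
Let $r\ge5$ and $\V=\{c(1+s)^r:1\le c\le\bar c\}$. Then statements (a)--(c) of Theorem \ref{thm:exact} hold if and only if $\bar c<\sec^r(2\pi/r)$.
\end{cor}
\begin{proof}
The points of $\Lambda$ are $\ln c-r\ln\cos\phi+\jj r\phi$ with $1\le c\le\bar c$ and $0\le\phi<\frac\pi2$. The points given by $(c,\phi)$ and $(c',\phi')$ differ by $2k\pi\jj$, $k\ge1$, exactly when $\phi'=\phi+2k\pi/r<\frac\pi2$ and
\[
\frac c{c'}=\Big(\frac{\cos\phi}{\cos\phi'}\Big)^r=\Big(\cos\frac{2k\pi}r-\tan\phi\,\sin\frac{2k\pi}r\Big)^{-r}.
\]
The smallest value of the right side is $\sec^r(2\pi/r)$, attained at $\phi=0$ and $k=1$. The left side ranges over $[1/\bar c,\bar c]$.
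\end{proof}

\begin{rem}
The threshold equals $(1+\sqrt5)^5\approx355$ for $r=5$, $64$ for $r=6$, and $16$ for $r=8$. It tends to $1$ as $r\to\infty$. By contrast, if $\tau=0$, or if $\tau$ is bounded away from zero, the relative degree is fixed and every $\bar c$ is admissible \cite{tz}.
\end{rem}

\section{Examples}\label{sec:ex}

{\it Example 1}. Take the vertical aircraft dynamics of \cite{tz} with unit nominal mass, and let the altitude measurement contain an unknown velocity component that may be absent. Then
\[
b_w=(1+w_1)(1+w_2s),\qquad d_w=s^2,\qquad w\in[-\tfrac12,1]\times[0,T],
\]
with any $T>0$. Here $m=2$ and $r=1$, so one step of the recursion suffices. In Lemma \ref{lem:key} we may take $k=2$, $R=1$ and $a=16$. For $\omega\le32$ we have $|h_w(\jj\omega)|\ge(1+\omega^2)/2$ and $|q_w(\jj\omega)|\le1152\,\omega^2$. So \eqref{eq:gain} holds with $\e=1/2500$, and
\[
u_i=-\frac{2500\,(s+1)^2}{s(s+16)}\,(y_i-z_i)
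\]
achieves optimal consensus for every $T$. The integrator also rejects gravity, which enters as a constant input disturbance.

{\it Example 2}. The controller of \cite{tz} has a feedback gain $\e$ and an observer gain $\gamma$, and it is tuned by fixing $\e$ and then increasing $\gamma$. This rule can fail already at spread one. Let $b_w/d_w=(1+ws)/s^m$ with $m\ge3$ and $w\in[0,T]$, and use the design polynomial $(s+1)^m$. The observer estimates $y_i^{(m-1)}$ through the filter $s^{m-1}\gamma^m/(s+\gamma)^m$. After the substitution $s=\gamma\hat s$, all other terms of the controller are of lower order in $\gamma$. As $\gamma\to\infty$, the return difference therefore tends to
\[
1+\frac{\e w}{(1+\hat s)^m},
\]
locally uniformly in $\re\hat s>0$. This limit has zeros with $\re\hat s>0$ when $\e w>\sec^m(\pi/m)$. By Hurwitz's theorem, the loop is then unstable for all large $\gamma$. Theorem \ref{thm:pos} covers this family for every $T$.

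\section{Conclusion}\label{sec:con}

Under Assumptions \ref{ass:cost}--\ref{ass:mp}, fixed-gain robust optimal consensus is always achievable when the relative degree varies by at most three, and it can be impossible when it varies by four. For fast zeros on one time scale, the Nichols set decides whether all compact uncertainties in the remaining dynamics are tolerable. An exact condition for fast zeros on several independent time scales remains open, as does the case of multi-input multi-output agents.

\end{document}
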